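\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\prof}[1]{\boldsymbol{#1}}
\newcommand{\app}{\operatorname{app}}
\newcommand{\fan}{\operatorname{fan}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Kst}{K_{\mathrm{start}}}
\newcommand{\Kha}{K_{\mathrm{halt}}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tU}{\mathsf{U}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\SPP}{\textnormal{\textsc{Strategyproof-Possibility}}}
\newcommand{\probdef}[1]{\begin{center}\fbox{\parbox{.92\linewidth}{#1}}\end{center}}

\title{The Existence of Hamming-Strategyproof,\\
Majority-Consistent Procedures in\\
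Judgment Aggregation Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A judgment aggregation procedure is majority-consistent if it returns the
issue-wise strict majority opinion whenever that opinion exists and is
logically consistent. We ask which agendas admit, for every number of
individuals, a majority-consistent procedure that is strategyproof for
preferences given by the unweighted Hamming distance. We prove that no
algorithm answers this question. The problem is $\Pi^0_1$-complete, even when
the consistent opinions are listed explicitly and each of them is an admissible
ballot. It remains undecidable for anonymous procedures and for odd numbers of
individuals. Consequently, these agendas have no effectively checkable
characterization, and the number of individuals needed to witness an
impossibility is not bounded by any computable function of the number of
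issues.
\end{abstract}

\section{Introduction}

There are two ways of protecting a collective decision against insincere
reports. One can use a procedure under which lying never pays, or one can use a
procedure under which profitable lies are hard to find \cite{BTT89}. In
judgment aggregation, where a group decides on logically connected issues,
De~Haan \cite{DeHaan16} established the second kind of protection for the
Kemeny procedure. He proved that manipulating it is
$\Sigma^{\mathrm p}_2$-complete, already for a manipulator who simply counts
the issues on which the outcome agrees with her. As he points out, this is a
worst-case guarantee, which says little about the agenda that a particular
group faces.

For such a group the first question is whether it needs a computational barrier
at all. Some other procedure might be strategyproof on its agenda and still
share the main attraction of the Kemeny procedure, which is that it follows the
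majority whenever logic permits. The answer depends on the agenda. For
rankings of three alternatives such a procedure exists \cite{Athanasoglou16}.
For rankings of four or more it does not, and nine individuals suffice to show
this \cite{Lederer26}. Judgment aggregation has a successful tradition of
replacing such isolated results by a condition on the agenda that separates
possibility from impossibility \cite{DH10,NP07,NP10}. We show that in this
case no such condition can be checked by an algorithm.

\paragraph{Contributions}
Throughout, individuals prefer outcomes that are closer to their own opinion in
unweighted Hamming distance. From any two-counter machine we compute an agenda,
given as an explicit list of its consistent opinions, with two properties.
\begin{enumerate}
\item If the machine runs forever, then for every number of individuals the
agenda admits a resolute, anonymous, majority-consistent and strategyproof
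procedure. For a fixed machine, its outcomes can be computed in polynomial
time.
\item If the machine halts, then for every sufficiently large number of
individuals, every majority-consistent procedure is manipulable. This includes
procedures that are not anonymous, and irresolute procedures under the
pessimistic notion of manipulation of \cite{DeHaan16}.
\end{enumerate}
Hence it is \textbf{undecidable} whether the two requirements are compatible on
a given agenda for all numbers of individuals.

The result also limits a standard method of computational social choice, in
which an impossibility is verified by computer for a small electorate and then
extended by induction \cite{GE11,Lederer26,TL09}. For our two axioms, no
computable bound tells us how large an electorate has to be tried.

\paragraph{Scope}
The theorem concerns the class of all finite agendas, and the agendas in the
reduction are built for the purpose. Particular families, such as rankings,
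can still be classified. For any one number of individuals the question is a
finite search. Our notion of majority-consistency imposes nothing on profiles
in which some issue is tied. Stronger notions that also constrain those
profiles \cite{LPSTV17} agree with ours when the number of individuals is odd,
and the undecidability holds under that restriction too.

\paragraph{Related Work}
If a resolute procedure must be strategyproof for \emph{every} weighting of the
issues, then it must decide each issue independently and monotonically
\cite{DL07,NP10}. With majority-consistency and an odd number of individuals,
this leaves only the majority rule. The suitable agendas are then the median
spaces \cite{NP07}, which can be recognized by inspecting profiles of three
ballots. For agendas given by formulas, recognizing them is
$\Pi^{\mathrm p}_2$-complete \cite{EGP12}.

For one common Hamming distance, the reduction to independent procedures fails.
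Dokow and Falik \cite{DF12} studied procedures that repair the inconsistent
outcomes of an issue-wise rule such as majority. They sought the agendas on
which certain such repairs resist Hamming manipulation, and obtained partial
conditions. The impossibility for rankings mentioned above comes from the work
of Eberl and Lederer, of which we cite the full version
\cite[Theorem~1]{Lederer26}.

The closest undecidability result that we know is due to Larrauri
\cite{Larrauri25}. It concerns the existence of certain families of
polymorphisms of promise constraint satisfaction problems. Strategyproof
procedures can be viewed as polymorphisms, but our relations cannot be chosen
freely: a single set of binary vectors determines the ballots, the outcomes,
the preferences and the majorities. Our proof borrows two familiar ideas. One
is that approval voting is strategyproof for dichotomous preferences
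\cite{BF78}. The other is to store a counter value $c$ as $2^{-c}$, as is done
for hybrid systems \cite{HKPV98}; simulations that tolerate imprecision have
been studied there as well \cite{HR00}.

\paragraph{Outline}
Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:main} states
and proves the main theorem. Section~\ref{sec:consequences} derives variants
and consequences, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Computability Theory}

The class $\Pi^0_1$ consists of the decision problems whose no-instances are
recursively enumerable. Completeness refers to computable many-one reductions,
and $\Pi^0_1$-complete problems are undecidable.

A \emph{two-counter machine} $\MM$ has states $0,\dots,\ell$, where $\ell\ge1$,
and two counters with values in the nonnegative integers. It starts in state
$0$ with both counters zero. Each state $k<\ell$ carries one instruction. An
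\emph{increment} adds one to a specified counter and moves to a specified
state. A \emph{test} inspects a specified counter. If the counter is zero, it
moves to one specified state; otherwise it decrements the counter and moves to
a second specified state. The machine \emph{halts} if it reaches state $\ell$.
We let it idle in that state forever, so that its run is always infinite. A
\emph{branch} is an increment, one of the two cases of a test, or the idle
step. Deciding whether a given two-counter machine does not halt is
$\Pi^0_1$-complete \cite{Minsky67}.

\subsection{Judgment Aggregation}

We use the constraint-based framework. There are $m$ binary issues, and an
integrity constraint determines a nonempty set $X\subseteq\{0,1\}^m$ of
consistent \emph{opinions}. We identify the \emph{agenda} with $X$. Every such
set is described by a constraint in disjunctive normal form. Taking the
issues to be propositional variables, our results therefore also hold in the
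formula-based framework of \cite{DeHaan16}.

A \emph{profile} for $n$ individuals is a tuple
$\prof r=(r_1,\dots,r_n)\in X^n$ of \emph{ballots}. A \emph{procedure} for $n$
individuals assigns to each profile a nonempty set $F(\prof r)\subseteq X$. It
is \emph{resolute} if this set is always a singleton, and \emph{anonymous} if
the set does not depend on the order of the ballots. An opinion $v\in X$ is the
\emph{majority opinion} of $\prof r$ if, on every issue, more than $n/2$
ballots agree with $v$. The procedure is \emph{majority-consistent} if
$F(\prof r)=\{v\}$ whenever $\prof r$ has a majority opinion $v\in X$. An
example is the Kemeny procedure, which selects the opinions of least total
Hamming distance to the ballots.

\subsection{Preferences over Opinions}

Let $d(u,v)$ be the number of issues on which $u$ and $v$ differ. An individual
with opinion $u$ prefers outcomes $v$ with smaller $d(u,v)$. We call $F$
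\emph{strategyproof} if
\begin{equation}\label{eq:sp}
 \max_{v\in F(\prof r)}d(r_i,v)\ \le\ \max_{v\in F(\prof r')}d(r_i,v)
\end{equation}
whenever $\prof r$ and $\prof r'$ differ only in the ballot of individual $i$.
For resolute procedures this is the usual definition. For irresolute ones it
says that no pessimistic manipulation in the sense of \cite{DeHaan16} exists.

\section{The Existence of Strategyproof Procedures}
\label{sec:main}

The question from the introduction is the following decision problem.

\probdef{\SPP

\emph{Instance:} An agenda $X\subseteq\{0,1\}^m$, given as a list.

\emph{Question:} Does $X$ admit, for \textbf{every} $n\ge1$, a resolute
procedure for $n$ individuals that is majority-consistent and strategyproof?}

\subsection{Undecidability Results}

\begin{theorem}\label{thm:main}
\SPP{} is $\Pi^0_1$-complete. Moreover, from a two-counter machine $\MM$ one
can compute an agenda $X_\MM$ with the following properties.
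\begin{itemize}
\item[(a)] If $\MM$ does not halt, then for every $n$ the agenda $X_\MM$ admits
a resolute, anonymous, majority-consistent and strategyproof procedure. For
fixed $\MM$, its outcomes are computable in time polynomial in $n$.
\item[(b)] If $\MM$ halts, then for every sufficiently large $n$, no procedure
for $n$ individuals on $X_\MM$ is both majority-consistent and strategyproof.
\end{itemize}
\end{theorem}

Membership is Proposition~\ref{prop:membership}. Parts (a) and (b), which
together give hardness, are Propositions~\ref{prop:yes} and~\ref{prop:no}.

\begin{proposition}\label{prop:membership}
\SPP{} is in $\Pi^0_1$.
\end{proposition}
\begin{proof}
For $n=1,2,\dots$, check each of the finitely many maps $X^n\to X$, and stop
if none satisfies both axioms. This search stops exactly on the no-instances.
\end{proof}

\paragraph{Idea of the reduction}
The opinions that matter as outcomes are divided into five \emph{classes}
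$0,1,2,3,4$, and every individual has dichotomous preferences over these
opinions. The numbers of individuals of certain types form two registers, each
of which can hold a configuration of $\MM$. The individuals who form the right
register care only that class $1$ wins. So while class $1$ wins,
strategyproofness lets us rewrite that register without changing the winner.
Likewise, the left register can be rewritten while class $4$ wins.
Majority-consistency lets us pass the win back and forth along the path
$1,2,3,4$, where a passage between $2$ and $3$ requires the registers to hold
consecutive configurations. In this way we follow the run of $\MM$.

Each passage slightly weakens class $0$. If the run is finite, the total
weakening can be kept so small that class $0$ is forced to win at the end,
which is a contradiction. If the run is infinite, we obtain a suitable
procedure from approval voting, by adding to the scores a small credit that
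depends on how close the registers are to the true run.

\subsection{Encoding the Machine}

Fix $\MM$ and let $\gamma=1/(8\ell)$. Let $k_i$ be the state and $c_i,c_i'$ the
counter values after $i$ steps. For $e>0$, put
\[
 z_i(e)=\bigl(k_i/\ell,\ 2^{-c_i},\ 2^{-c_i'},\ 2^ie,\ 1\bigr)\in\RR^5 .
\]
The fifth coordinate is a unit of measurement. The fourth doubles in each step,
and will bound the growth of errors.

Let $\beta$ be a branch from state $k$ to state $k'$. Let $B_\beta$ be the set
of all $x\in\RR^5$ with $x_1=(k/\ell)x_5$ and $x_4\le x_5/4$ that also pass the
test of $\beta$, if there is one. For the first counter, this means $x_2=x_5$
in the zero case and $x_2\le x_5/2$ in the nonzero case. For the second
counter, $x_3$ replaces $x_2$. Define the linear map
\[
 g_\beta(x)=\bigl((k'/\ell)x_5,\ \mu x_2,\ \mu'x_3,\ 2x_4,\ x_5\bigr),
\]
where $\mu$ is $1/2$, $2$ or $1$ according as $\beta$ increments, decrements or
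preserves the first counter, and $\mu'$ is defined likewise for the second. We
use the rational polyhedral cones
\begin{gather*}
 K_\beta=\{(x,g_\beta(x)):x\in B_\beta\},\\
 \Kst=\{(0,w,w,e,w):0\le e\le w\},\qquad \Kha=\{x\in\RR^5:x_1=x_5\}.
\end{gather*}

We write $\|\cdot\|$ for the maximum norm. Lipschitz constants and the distance
$\dist(x,K)$ from a point to a cone refer to this norm. By linear programming
duality, $\dist(x,K)$ is the maximum of $\langle u,x\rangle$ over all $u$ in the
polar cone of $K$ with $\|u\|_1\le1$. For each of our cones, this distance is
therefore the maximum of a computable finite list of rational linear forms,
each with coefficients of total absolute value at most $1$.

\begin{lemma}\label{lem:credit}
If $\MM$ does not halt, there is a $1$-Lipschitz function
$f:\RR^5\to\RR_{\ge0}$ such that for all $x,x'\in\RR^5$ and all branches
$\beta$,
\begin{align}
 f(x')&\ge f(x)-2\dist((x,x'),K_\beta),\label{eq:step}\\
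 f(x)&\ge\gamma x_4-2\dist(x,\Kst),\label{eq:start}\\
 f(x)&\le\dist(x,\Kha).\label{eq:halt}
\end{align}
\end{lemma}
\begin{proof}
Let $f(x)$ be the supremum of $0$ and all the terms
\begin{equation}\label{eq:term}
 \gamma se-2^{-i}\,\|x-s\,z_i(e)\|
 \qquad(i\ge0,\ s>0,\ 0<2^ie\le1).
\end{equation}
Each term is $1$-Lipschitz in $x$ and negative at $x=0$. Hence $f$ is finite
and $1$-Lipschitz. If a term is positive at $x$, then
\begin{equation}\label{eq:close}
 \|x/s-z_i(e)\|<\gamma2^ie\le\gamma .
\end{equation}

Suppose that a term is positive at some $x\in B_\beta$, where $\beta$ leaves
state $k$. From \eqref{eq:close} we get $|k-k_i|/\ell<2\gamma$, so $k=k_i$. If
$\beta$ is the zero case of a test of the first counter, then
$2^{-c_i}>1-2\gamma\ge3/4$, so $c_i=0$. If it is the nonzero case, then
$2^{-c_i}<1/2+2\gamma<1$, so $c_i>0$. The second counter is treated in the same
way. Thus $\beta$ is the branch that $\MM$ takes after $i$ steps, and
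$g_\beta(z_i(e))=z_{i+1}(e)$. Also $2^ie<1/4+2\gamma\le1/2$, so $(i+1,s,e)$
indexes a term. As $g_\beta$ is $2$-Lipschitz, the value of that term at
$g_\beta(x)$ is at least the value of the original term at $x$. It follows that
$f(x')\ge f(x)$ for all $(x,x')\in K_\beta$.

On $\Kst$ we have $f(x)\ge\gamma x_4$. This is clear if $x_4=0$, and otherwise
we take $i=0$, $s=x_5$ and $e=x_4/x_5$. On $\Kha$ we have $f=0$, since by
\eqref{eq:close} a positive term would give $k_i=\ell$. The three inequalities
follow by comparing with a nearest point of the respective cone.
\end{proof}

The agenda will be computed from the cones alone, without reference to $f$.

\subsection{Types and Gates}

Let $J$ be the set of \emph{gates} listed in Table~\ref{tab:gates}. There are
four shift gates, two branch gates for each branch $\beta$, a start gate and a
halt gate. Each gate has a \emph{source} $a$ and a \emph{target} $b$ in
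$\{0,\dots,4\}$; the other columns are explained below. For each gate $j$ the
agenda will contain a \emph{core opinion} $o_j$. \emph{Class} $y$ consists of
the core opinions of the gates with target $y$. All five classes are nonempty.

Every other opinion of the agenda will have a \emph{type} from the set $T$
listed in Table~\ref{tab:types}. Each type \emph{approves} a set of core
opinions. We also treat each $o_j$ as a type that approves only $o_j$, and we
put $T^+=T\cup\{o_j:j\in J\}$. The symbols $[ab]$ and $[ba]$ denote the same
type.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
name & types & approved core opinions\\
\midrule
batons & $[12],[23],[34],[2]$ & the classes named\\
guards & $[01],[02],[03],[04]$ & the classes named\\
opposition & $[0]$ & class $0$\\
left carriers & $\tL_0,\dots,\tL_4$ & class $4$\\
right carriers & $\tR_0,\dots,\tR_4$ & class $1$\\
unit & $\tU$ & none\\
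markers & $\tM_j$ for $j\in J$ & $o_j$ only\\
\bottomrule
\end{tabular}
\caption{The set $T$ of types.}
\label{tab:types}
\end{table}

A \emph{census} $P$ assigns a nonnegative rational mass to each type in $T^+$.
Its total mass is $|P|$. Let $\app_y(P)$ be the mass of the types that approve
at least one member of class $y$. We use the following further linear functions
of $P$, and often omit the argument:
\begin{gather*}
 \fan_j=P(\tM_j)+P(o_j),\qquad w=P(\tU),\\
 C^L=\textstyle\sum_{i=0}^4P(\tL_i),\qquad
 x^L=\bigl(P(\tL_1),\dots,P(\tL_4),w\bigr).
\end{gather*}
We define $C^R$ and $x^R$ likewise, and call $x^L$ and $x^R$ the
\emph{registers}. With $\kappa=1/6$ and $E_j$ as in Table~\ref{tab:gates}, we
associate with a gate $j$ from $a$ to $b$ the function
\[
 G_j=\app_b-\app_a+E_j .
\]

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
gate $j$ & $(a,b)$ & mover & baton & $E_j$\\
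\midrule
shift & $(1,2),(2,1)$ & $[0b]$ & $[12]$ & $0$\\
shift & $(3,4),(4,3)$ & $[0b]$ & $[34]$ & $0$\\
branch $\beta$ & $(2,3)$ & $[03]$ & $[23]$ &
 $-\kappa\bigl(|C^L-C^R|+2\dist((x^L,x^R),K_\beta)\bigr)$\\
branch $\beta$ & $(3,2)$ & $[02]$ & $[23]$ &
 $-\kappa\bigl(|C^L-C^R|+2\dist((x^R,x^L),K_\beta)\bigr)$\\
start & $(0,2)$ & $[2]$ & $[2]$ &
 $\min\bigl\{w,\ \kappa\bigl(C^L+w+\gamma x^L_4-2\dist(x^L,\Kst)\bigr)\bigr\}$\\
halt & $(2,0)$ & $[0]$ & $[2]$ &
 $-\kappa\bigl(C^L+w+\dist(x^L,\Kha)\bigr)$\\
\bottomrule
\end{tabular}
\caption{The gates. Each has two distinguished types, its mover and its baton.}
\label{tab:gates}
\end{table}

A census is \emph{standard} if
\begin{itemize}
\item $w=1$, $C^L=C^R=4$ and $P([0])=200$;
\item each guard has mass between $35$ and $40$;
\item one baton has mass between $311$ and $313$; and
\item the other batons, the markers and the core opinions have mass zero.
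\end{itemize}
If $P$ is standard and its baton is that of gate $j$, let $P^j$ arise from $P$
by transferring the whole mass of the mover of $j$ to $\tM_j$. We call $P^j$ a
\emph{$j$-census}. Both the mover and $\tM_j$ count towards $\app_b$, and
neither counts towards $\app_a$. Hence
\begin{equation}\label{eq:jcensus}
 G_j(P^j)=G_j(P),\qquad 660\le|P^j|\le682,\qquad P^j(\tM_j)\ge35 .
\end{equation}
A type is \emph{foreign} to $j$ if it is the mover of $j$, a baton other than
that of $j$, or one of $\tM_{j'},o_{j'}$ with $j'\ne j$. Foreign types have
mass zero in every $j$-census.

We next define a finite list $\Lambda_j^0$ of rational linear forms on
censuses. These forms will become the majority margins of issues.
\begin{itemize}
\item[(F1)] Using the linear forms for the distances, expand $G_j$ as a minimum
of finitely many linear forms. In each of these, replace the coefficients of
all types foreign to $j$ by $-1$. Include the resulting forms.
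\item[(F2)] Include $\fan_j-\sum_{j'\ne j}\fan_{j'}$.
\item[(F3)] For a shift or branch gate, include $2(\fan_j+P([ab]))-|P|$. For the
start or halt gate, include $2\fan_j+P([a])-|P|$.
\end{itemize}
The forms in the expansion of $G_j$ have all their coefficients in $[-1,1]$.
Indeed, the forms arising from $E_j$ involve only carriers and $\tU$, with
coefficients of absolute value at most $\max\{1,\kappa(3+\gamma)\}=1$. Unless
$j$ is a shift gate, where $E_j=0$, these types do not occur in
$\app_b-\app_a$. So the replacement in (F1) can only lower coefficients, and
\begin{equation}\label{eq:lower}
 G_j(P)\ \ge\ \min\{\lambda(P):\lambda\text{ a form in (F1)}\}
 \qquad\text{for every census }P.
\end{equation}
Every form in $\Lambda_j^0$ has coefficients in $[-1,1]$, with coefficient $1$
at $o_j$ and $-1$ at every other core opinion.

\begin{lemma}\label{lem:signs}
Every form in $\Lambda_j^0$ is positive on each $j$-census with $G_j>0$, and
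negative on each $j'$-census with $j'\ne j$.
\end{lemma}
\begin{proof}
Consider a $j$-census with $G_j>0$. No foreign type occurs in it, so the forms
in (F1) are at least $G_j$. The form (F2) is at least $35$. The form (F3) is
positive for a shift or branch gate because $35+311>200+3\cdot40+9$. It is
positive for the start and halt gates because there
$\fan_j\ge200>4\cdot40+9$.

Now consider a $j'$-census. Here $\fan_j=0$ and $\fan_{j'}\ge35$, so (F2) is
negative. So is (F3), since the total mass is at least $660$ and no type has
mass above $313$. For (F1), suppose first that $j$ is not the halt gate. Apart
from $\tM_j$ and $o_j$, only carriers and $\tU$ can have positive coefficients,
because every other type that counts towards $\app_b$ but not $\app_a$ is
foreign. Their total mass is $9$, whereas $\tM_{j'}$ contributes at most $-35$.
If $j$ is the halt gate, guards can have positive coefficients too. The
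positive contribution is then at most $169$, whereas the foreign type $[0]$
contributes $-200$.
\end{proof}

\subsection{The Agenda}

The issues must produce the intended preferences as well as the intended
majorities. To achieve this, we first pad the lists $\Lambda_j^0$. We write
$\lambda(t)$ for the coefficient of type $t$ in a form $\lambda$. Let
$\iota_t=1/2$ if $t$ is a marker, and $\iota_t=1/200$ for all other $t\in T$.
For $t\in T$, define
\[
 \bar\lambda_j(t)=
 \begin{cases}
 -1/100+\iota_t&\text{if $t$ approves $o_j$,}\\
 -1/100&\text{otherwise.}
 \end{cases}
\]
By \eqref{eq:jcensus}, the marker $\tM_j$ has at least $1/20$ of the mass of a
$j$-census $P$, so $\bar\lambda_j(P)\ge3|P|/200$. On a $j'$-census $P$ with
$j'\ne j$ we have $\bar\lambda_j(P)\le-|P|/200$. For an integer
$q>\max_j|\Lambda_j^0|$, put
\[
 \lambda_j^*(t)=
 \frac{q\bar\lambda_j(t)-\sum_{\lambda\in\Lambda_j^0}\lambda(t)}
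      {q-|\Lambda_j^0|}\qquad(t\in T).
\]
Choose $q$ so large that $|\lambda_j^*(t)-\bar\lambda_j(t)|\le1/400$ for all
$j$ and $t$. Give $\lambda_j^*$ coefficient $1$ at $o_j$ and $-1$ at the other
core opinions. Let $\Lambda_j$ be the list of length $q$ obtained by appending
copies of $\lambda_j^*$ to $\Lambda_j^0$. All coefficients still lie in
$[-1,1]$, Lemma~\ref{lem:signs} holds for the whole of $\Lambda_j$, and
\begin{equation}\label{eq:average}
 \sum_{\lambda\in\Lambda_j}\lambda(t)=q\bar\lambda_j(t)\qquad(t\in T).
\end{equation}

Choose an integer $N\ge5$ such that all the numbers $N(1+\lambda(t))/2$ are
integers. The agenda $X_\MM$ consists of the core opinions $o_j$ and of
opinions $(t,h)$ for $t\in T$ and $0\le h<N$. We call $(t,h)$ a \emph{leaf} of
type $t$. There are two kinds of issues.
\begin{itemize}
\item There are $m_0=|J|qN$ \emph{common issues} $(j,\lambda,i)$, one for each
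gate $j$, each entry $\lambda$ of $\Lambda_j$ and each $0\le i<N$. Among the
core opinions, only $o_j$ accepts this issue. The leaf $(t,h)$ accepts it if
and only if $((i+h)\bmod N)<N(1+\lambda(t))/2$.
\item Each leaf has $m_0+1$ \emph{private issues}, which it alone accepts.
\end{itemize}
All of this is computable from $\MM$.

\begin{lemma}\label{lem:prefs}
An individual whose opinion is a leaf of type $t$ ranks outcomes in the
following strictly decreasing tiers: her own opinion, the core opinions that
$t$ approves, the other core opinions, and the other leaves. An individual
with a core opinion has the tiers: her own opinion, the other core opinions,
and the leaves. Both are indifferent within each tier of core opinions.
\end{lemma}
\begin{proof}
Let $u$ be a leaf of type $t$ that accepts $\nu$ issues in total. By
\eqref{eq:average},
\[
 d(u,o_j)=\nu-N\sum_{\lambda\in\Lambda_j}\lambda(t)=\nu-Nq\bar\lambda_j(t).
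\]
This depends only on whether $t$ approves $o_j$, and it is strictly smaller if
so. It lies between $m_0+1$ and $2m_0+1$. Two distinct leaves are at distance
at least $2m_0+2$, and two distinct core opinions are at distance
$2qN\le m_0$.
\end{proof}

The census of a profile counts its ballots by type. The \emph{margin} of an
issue is the number of ballots that accept it minus the number that reject it.

\begin{lemma}\label{lem:margins}
Let $\prof r$ be a profile with census $P$.
\begin{itemize}
\item[(i)] If a leaf is the majority opinion of $\prof r$, then more than half
of the individuals report it.
\item[(ii)] If $o_j$ is the majority opinion of $\prof r$, then each leaf is
reported by fewer than half of the individuals, and $\lambda(P)\ge1/N$ for all
$\lambda\in\Lambda_j$.
\item[(iii)] If for each $t\in T$ the $N$ leaves of type $t$ occur equally
often in $\prof r$, then each issue $(j,\lambda,i)$ has margin $\lambda(P)$.
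\end{itemize}
\end{lemma}
\begin{proof}
The claims about leaves in (i) and (ii) follow from the private issues. Count
acceptance as $1$ and rejection as $-1$. The vote of $(t,h)$ on
$(j,\lambda,i)$ has average $\lambda(t)$, whether we average over $i$ or over
$h$. A core opinion $o$ always votes $\lambda(o)$ on this issue. Averaging over
$h$ gives (iii). Averaging over $i$ shows that $N\lambda(P)$ is the sum of the
margins of the issues $(j,\lambda,i)$. In case (ii), this sum is a positive
integer.
\end{proof}

\subsection{Machines That Do Not Halt}

\begin{proposition}\label{prop:yes}
If $\MM$ does not halt, then for every $n$ the agenda $X_\MM$ admits a
resolute, anonymous, majority-consistent and strategyproof procedure. For fixed
$\MM$, its outcomes are computable in time polynomial in $n$.
\end{proposition}
\begin{proof}
Take $f$ from Lemma~\ref{lem:credit}. For a census, define the \emph{credits}
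\[
 \varphi^L=\min\{w,\ \kappa(C^L+w+f(x^L))\},\qquad
 \varphi^R=\min\{w,\ \kappa(C^R+w+f(x^R))\},
\]
and the \emph{scores}
\[
 S_0=\app_0,\qquad S_y=\app_y+\varphi^L\quad(y=1,2),\qquad
 S_y=\app_y+\varphi^R\quad(y=3,4).
\]
Classes $0$, $2$ and $3$ are always \emph{eligible}. A class $y\in\{1,4\}$ is
eligible if $\app_y>n/2$. The procedure works as follows, with ties broken by
fixed orders of the classes and of the gates.
\begin{enumerate}
\item If more than $n/2$ individuals report the same leaf, return that leaf.
\item Otherwise, select the eligible class of highest score, and return its
member $o_j$ with the largest value of $\fan_j$.
\end{enumerate}
This procedure is resolute and anonymous. We use two properties of the scores.
First,
\begin{equation}\label{eq:sandwich}
 \app_y\le S_y\le\app_y+w .
\end{equation}
Second, adding one ballot raises each score by an amount in $[0,1]$. To see
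this, note that only left carriers and $\tU$ affect $\varphi^L$, and that they
count towards neither $\app_1$ nor $\app_2$. Since $f$ is $1$-Lipschitz, one
such ballot raises $C^L+w+f(x^L)$ by an amount in $[0,2]$, and hence raises
$\varphi^L$ by an amount in $[0,1]$. The right side is symmetric.

\emph{Strategyproofness.}
Consider an individual of type $t\in T^+$. If the truthful outcome is a leaf,
then either it is her own opinion, or it keeps its majority whatever she
reports. So suppose that the truthful outcome is a core opinion. If a lie
produces a leaf, that leaf is not her own opinion, and she is worse off. By
Lemma~\ref{lem:prefs}, it remains to show the following: if a lie produces a
core opinion that $t$ approves, then so does the truth. For $t=\tU$ there is
nothing to show.

Suppose that $t$ is neither $\tU$ nor a carrier, and let $A$ be the set of
classes in which $t$ approves some member. Her truthful ballot adds exactly $1$
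to $\app_y$ and $S_y$ for $y\in A$, and exactly $0$ for $y\notin A$. So when
she switches from the lie to the truth, no class in $A$ loses score or
eligibility, and no class outside $A$ gains either. If the selected class was
in $A$, it is therefore still in $A$. This settles the types that approve whole
classes. If $t$ is $\tM_j$ or $o_j$, then $A$ is a single class. The switch
does not lower $\fan_j$ or raise any other $\fan_{j'}$, so $o_j$ remains the
outcome.

Suppose that $t$ is a right carrier and that class $1$ is selected after the
lie. Her truthful ballot does not affect $\varphi^L$, so the preceding argument
applies to classes $0$, $1$ and $2$. Under the truth, class $1$ is thus
eligible and beats classes $0$ and $2$. No type counts towards both $\app_1$
and one of $\app_3,\app_4$, and $\tU$ counts towards none of them. By
\eqref{eq:sandwich}, for $y\in\{3,4\}$ we get
\[
 S_y\le\app_y+w\le n-\app_1<n/2<S_1 .
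\]
Hence class $1$ is selected. Left carriers and class $4$ are symmetric.

\emph{Majority-consistency.}
If the majority opinion is a leaf, the procedure returns it by
Lemma~\ref{lem:margins}(i). Suppose that the majority opinion is $o_j$, where
$j$ is a gate from $a$ to $b$. By Lemma~\ref{lem:margins}(ii), the procedure
reaches its second step, and all forms in $\Lambda_j^0$ are at least $1/N$.

We claim that $S_b-S_a\ge G_j$. For a shift gate, the credits cancel and
equality holds. For a branch gate from $2$ to $3$, inequality \eqref{eq:step}
gives
\[
 \kappa(C^R+w+f(x^R))\ \ge\ \kappa(C^L+w+f(x^L))+E_j .
\]
As $E_j\le0$, this implies $\varphi^R\ge\varphi^L+E_j$. The opposite direction
is symmetric. For the start gate, \eqref{eq:start} gives $\varphi^L\ge E_j$.
For the halt gate, \eqref{eq:halt} gives $-\varphi^L\ge E_j$. This proves the
claim, and with \eqref{eq:lower} we obtain
\begin{equation}\label{eq:gap}
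 S_b-S_a\ge1/N .
\end{equation}

Next, let $y\notin\{a,b\}$. For a shift or branch gate, (F3) says that the
types $\tM_j$, $o_j$ and $[ab]$ form a strict majority. Hence
$\app_b>n/2>\app_y+w$. For the start or halt gate, (F3) gives
\[
 \app_b\ge\fan_j>n-\fan_j-P([a])\ge\app_y+w .
\]
In both cases class $b$ is eligible, and $S_b>S_y$ by \eqref{eq:sandwich}. So
class $b$ is selected, and by (F2) the outcome is $o_j$.

\emph{Running time.}
Let $I$ be the least integer with $n2^{-I}<1/N$. Define $f_I$ like $f$, but
using only the terms \eqref{eq:term} with $i\le I$. It is again nonnegative and
$1$-Lipschitz. If a term is positive at a register of a profile, then
\eqref{eq:close} gives $s<2w\le2n$, so the term is at most $n2^{-i}$. Replacing
$f$ by $f_I$ thus lowers each score by an amount in $[0,1/N)$. By
\eqref{eq:gap} we still have $S_b>S_a$, and the rest of the proof used only
that $f$ is nonnegative and $1$-Lipschitz. To evaluate $f_I$, simulate
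$I=O(\log n)$ steps of $\MM$. For each $i\le I$, the supremum of
\eqref{eq:term} is the value of a linear program whose variables are $s$, the
product $se$, and a bound on the norm.
\end{proof}

\subsection{Machines That Halt}

We first show that a procedure cannot evade the construction by returning
leaves.

\begin{lemma}\label{lem:noleaf}
Let $F$ be a majority-consistent and strategyproof procedure for $n$
individuals on $X_\MM$. If each leaf occurs fewer than $n/2$ times in
$\prof r$, then $F(\prof r)$ contains no leaf.
\end{lemma}
\begin{proof}
Fix a core opinion $o$, and suppose that $F(\prof r)$ contains a leaf $v$. By
majority-consistency, at most $n/2$ individuals report $o$. So some individual
reports neither $o$ nor $v$. By Lemma~\ref{lem:prefs}, she strictly prefers
every core opinion to $v$. If she changes her ballot to $o$, then by
\eqref{eq:sp} the outcome must again contain a leaf. The new profile satisfies
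the hypothesis of the lemma and has one more ballot equal to $o$. This step can
be repeated indefinitely, which is impossible.
\end{proof}

\begin{proposition}\label{prop:no}
If $\MM$ halts, then for all sufficiently large $n$, no procedure for $n$
individuals on $X_\MM$ is both majority-consistent and strategyproof.
\end{proposition}
\begin{proof}
The argument below uses finitely many censuses, which do not depend on $n$ or
on the procedure. Each is standard or a $j$-census, and all have the same total
mass $Z$. Choose a positive integer $n_0$ such that $n_0P(t)/(ZN)$ is an
integer for each of these censuses $P$ and each $t\in T$. Write $n=pn_0+r$ with
$0\le r<n_0$. A profile \emph{realizes} $P$ if it consists, in any order, of
$pn_0P(t)/(ZN)$ copies of each leaf $(t,h)$ and $r$ copies of one fixed core
opinion.

Let $n$ be large, and suppose that $F$ is majority-consistent and
strategyproof. For a set $A$ of classes, write $P\vdash A$ if $F(\prof r)$ is
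contained in the union of these classes for every profile $\prof r$ that
realizes $P$. This property passes to supersets of $A$. Also, $P\vdash A$ and
$P\vdash A'$ imply $P\vdash A\cap A'$. We derive two further rules.

\medskip\noindent
\emph{Transfer rule. Suppose that $P\vdash A$, and that $P'$ arises from $P$ by
transferring mass to types that approve exactly the classes in $A$. Then
$P'\vdash A$.}

Any profile realizing $P'$ arises from some profile realizing $P$ by changing
ballots to leaves of these types. Make the changes one at a time. Throughout,
each leaf occurs at most $2n/N<n/2$ times, so by Lemma~\ref{lem:noleaf} only
core opinions are returned. In each change, regard the new ballot as the true
opinion of the individual concerned. Her old ballot yields only outcomes that
she approves. By \eqref{eq:sp} and Lemma~\ref{lem:prefs}, so does the new one.

\medskip\noindent
\emph{Gate rule. Suppose that $P$ is standard, has the baton of gate $j$, and
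satisfies $G_j(P)>0$. Then $P\vdash A$, where $A$ is the set of classes that
the mover of $j$ approves.}

By \eqref{eq:jcensus} and Lemma~\ref{lem:signs} for the padded lists, all forms
in $\Lambda_j$ are positive on $P^j$, and all forms in the other lists are
negative on $P^j$. Consider a profile realizing $P^j$. By
Lemma~\ref{lem:margins}(iii), the margin of a common issue with form $\lambda$
differs from $pn_0\lambda(P^j)/Z$ by at most $r$. For large $n$ it therefore
has the sign of $\lambda(P^j)$. All private issues have negative margins. So
$o_j$ is the majority opinion. Its class belongs to $A$, so $P^j\vdash A$. The
transfer rule now gives $P\vdash A$.

\medskip\noindent
\emph{The initial census.}
Choose an even $H\ge2$ with $k_H=\ell$, and a rational $e>0$ with
$2^He\le1/4$. Write $z_i=z_i(e)$. Then $z_0\in\Kst$ and $z_H\in\Kha$. For
$i<H$ we have $(z_i,z_{i+1})\in K_\beta$, where $\beta$ is the branch taken
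after $i$ steps. The first four coordinates of each $z_i$ with $i\le H$ lie in
$[0,1]$. So either register of a standard census can hold $z_i$, with the
remaining carrier mass placed on $\tL_0$ or $\tR_0$. Choose a rational $\eta>0$
with
\begin{equation}\label{eq:eta}
 24H\eta<\kappa\gamma e/2 .
\end{equation}

We begin with the standard census in which $x^L=x^R=z_0$, the guards $[01]$ and
$[04]$ have mass $36$, the guards $[02]$ and $[03]$ have mass $40$, and the
baton is $[2]$, with mass $312-\kappa(5+\gamma e/2)$. Put
\[
 D=\app_2-\app_0+5\kappa .
\]
Initially $D=-\kappa\gamma e/2$. For the start gate $j$ we have
$E_j=\kappa(5+\gamma e)$, so $G_j=D+\kappa\gamma e>0$. By the gate rule, the
initial census $P$ satisfies $P\vdash\{2\}$.

\medskip\noindent
\emph{Passing the win.}
For $y\in\{1,2,3,4\}$, let $u_y$ be the part of $\app_y$ that does not come
from the baton. Initially $u_y=40$ for all four classes, because carriers
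supply mass $4$ to each of the classes $1$ and $4$. We shall perform $3H$
\emph{passes}. Before the $i$th pass, every $u_y$ is at least $40-(i-1)\eta$.

Suppose that the current census $P$ satisfies $P\vdash\{a\}$, and let $j$ be a
shift or branch gate from $a$ to $b$ with $E_j(P)=0$. The $i$th pass transfers
the whole baton mass to $[ab]$. It also transfers mass from the guard $[0a]$ to
$[ab]$ until $u_a=40-i\eta$. Call the result $P'$. The transfer rule gives
$P'\vdash\{a,b\}$. Moreover,
\[
 G_j(P')=u_b-u_a\ge\eta>0,
\]
so the gate rule gives $P'\vdash\{0,b\}$. Hence $P'\vdash\{b\}$. Over all
passes, each guard loses at most $3H\eta$, and the baton gains at most
$12H\eta<1$. So the censuses remain standard, as the gate rule requires.

\medskip\noindent
\emph{Following the run.}
Suppose that $P\vdash\{2\}$ and $x^L=z_k$ for an even $k<H$. We proceed as
follows.
\begin{enumerate}
\item Pass from $2$ to $1$. Redistribute the right carriers so that
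$x^R=z_{k+1}$. They all approve exactly class $1$, so the transfer rule
preserves $P\vdash\{1\}$. Pass back from $1$ to $2$.
\item Pass from $2$ to $3$, using the gate of a branch $\beta$ with
$(z_k,z_{k+1})\in K_\beta$. For this gate, $E_j=0$.
\item Pass from $3$ to $4$. Redistribute the left carriers so that
$x^L=z_{k+2}$, which preserves $P\vdash\{4\}$. Pass back from $4$ to $3$.
\item Pass from $3$ to $2$, using the gate of a branch $\beta$ with
$(z_{k+1},z_{k+2})\in K_\beta$.
\end{enumerate}
After $H/2$ such rounds, which take $3H$ passes, we have $P\vdash\{2\}$ and
$x^L=z_H$. Transfer the baton mass to $[2]$. This preserves $P\vdash\{2\}$.

\medskip\noindent
\emph{The contradiction.}
Apart from the redistribution of carriers, the final census arises from the
initial one by transferring mass at most $12H\eta$ from guards to $[2]$. Each
unit of this mass raises $D$ by at most $2$. By \eqref{eq:eta}, we still have
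$D<0$. Since $x^L\in\Kha$, the halt gate $j$ satisfies $G_j=-D>0$. The gate rule
gives $P\vdash\{0\}$. This contradicts $P\vdash\{2\}$, because $F$ returns
nonempty sets.
\end{proof}

\section{Variants and Consequences}
\label{sec:consequences}

\subsection{Other Classes of Procedures}

Part (a) of Theorem~\ref{thm:main} provides a procedure with several additional
properties, while part (b) assumes none of them. The result therefore survives
a number of changes to the question.

A \emph{randomized} procedure returns a probability distribution on $X$. It is
majority-consistent if it gives probability $1$ to the majority opinion
whenever there is one in $X$. It is \emph{strategyproof in the sense of
stochastic dominance} if, for every $\delta$, a truthful report maximizes the
probability that the outcome lies within distance $\delta$ of the individual's
opinion.

\begin{corollary}\label{cor:variants}
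\SPP{} remains undecidable under any combination of the following changes.
\begin{itemize}
\item The procedures must be anonymous.
\item The procedures may be irresolute, or they may be randomized, with
strategyproofness then taken in the sense of stochastic dominance.
\item Procedures are required only for all odd $n$, only for all sufficiently
large $n$, or only for infinitely many $n$.
\end{itemize}
\end{corollary}
\begin{proof}
If $\MM$ does not halt, then $X_\MM$ is a yes-instance of every variant by
Theorem~\ref{thm:main}(a). If $\MM$ halts, it is a no-instance of every variant
by Theorem~\ref{thm:main}(b). For a randomized procedure, apply part (b) to its
support. The support satisfies \eqref{eq:sp}: if a lie gives an outcome within
distance $\delta$ with probability $1$, then so does the truth.
\end{proof}

\subsection{Limits on Possibility and Impossibility Proofs}

\begin{corollary}\label{cor:bound}
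For every computable function $B:\mathbb N\to\mathbb N$ there is an agenda, on
some number $m$ of issues, with the following properties. It admits a resolute,
anonymous, majority-consistent and strategyproof procedure for every
$n\le B(m)$. For all sufficiently large $n$, it admits no majority-consistent
and strategyproof procedure at all.
\end{corollary}
\begin{proof}
Suppose that $B$ has no such agenda. Given $\MM$, compute $X_\MM$ and its number
$m$ of issues. Check by exhaustive search whether procedures of the first kind
exist for all $n\le B(m)$. If $\MM$ does not halt, the check succeeds by
Theorem~\ref{thm:main}(a). If $\MM$ halts, it fails by
Theorem~\ref{thm:main}(b) and our assumption. This decides the halting problem.
\end{proof}

\begin{corollary}\label{cor:zfc}
If ZFC is consistent, then there is a yes-instance of \SPP{} for which ZFC does
not prove that it is a yes-instance.
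\end{corollary}
\begin{proof}
Each no-instance is certified by a finite computation, so ZFC proves that it is
a no-instance. By consistency, ZFC does not also prove that it is a
yes-instance. If every yes-instance were provably one, then enumerating proofs
in parallel with the search from Proposition~\ref{prop:membership} would decide
the problem.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under Hamming preferences, no algorithm identifies the agendas on which
majority-consistency and strategyproofness can be reconciled for every number
of individuals. Hardness of manipulation, as established in \cite{DeHaan16},
is meant to protect a group where strategyproofness is unavailable. Our theorem
shows that, for majority-consistent procedures, one cannot in general determine
where that is.

Effective characterizations must therefore restrict the agendas or change the
axioms. Constraints in 2-CNF define median spaces and always give yes-instances.
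We do not know whether the problem is decidable for Horn constraints or for
affine constraints. Our construction relies on many ties between distances, so
the case of a fixed weighted Hamming distance that induces strict preferences
is also open. Finally, majority-consistency is what lets our agendas express
linear inequalities. It remains open whether one can decide the existence of
strategyproof procedures that are only required to be anonymous and unanimous.

\begin{thebibliography}{99}
\small

\bibitem{Athanasoglou16}
S.~Athanasoglou.
Strategyproof and efficient preference aggregation with Kemeny-based criteria.
\emph{Games and Economic Behavior}, 95:156--167, 2016.

\bibitem{BTT89}
J.~J. Bartholdi, C.~A. Tovey, and M.~A. Trick.
The computational difficulty of manipulating an election.
\emph{Social Choice and Welfare}, 6(3):227--241, 1989.

\bibitem{BF78}
S.~J. Brams and P.~C. Fishburn.
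Approval voting.
\emph{American Political Science Review}, 72(3):831--847, 1978.

\bibitem{DL07}
F.~Dietrich and C.~List.
Strategy-proof judgment aggregation.
\emph{Economics and Philosophy}, 23(3):269--300, 2007.

\bibitem{DF12}
E.~Dokow and D.~Falik.
Models of manipulation on aggregation of binary evaluations.
arXiv:1201.6388, 2012.

\bibitem{DH10}
E.~Dokow and R.~Holzman.
Aggregation of binary evaluations.
\emph{Journal of Economic Theory}, 145(2):495--511, 2010.

\bibitem{EGP12}
U.~Endriss, U.~Grandi, and D.~Porello.
Complexity of judgment aggregation.
\emph{Journal of Artificial Intelligence Research}, 45:481--514, 2012.

\bibitem{GE11}
C.~Geist and U.~Endriss.
Automated search for impossibility theorems in social choice theory: Ranking
sets of objects.
\emph{Journal of Artificial Intelligence Research}, 40:143--174, 2011.

\bibitem{DeHaan16}
R.~de~Haan.
Complexity results for manipulation, bribery and control of the Kemeny
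procedure in judgment aggregation.
arXiv:1608.02406, 2016.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya.
What's decidable about hybrid automata?
\emph{Journal of Computer and System Sciences}, 57(1):94--124, 1998.

\bibitem{HR00}
T.~A. Henzinger and J.-F. Raskin.
Robust undecidability of timed and hybrid systems.
In \emph{Proceedings of HSCC}, 2000.

\bibitem{LPSTV17}
J.~Lang, G.~Pigozzi, M.~Slavkovik, L.~van~der Torre, and S.~Vesic.
A partial taxonomy of judgment aggregation rules and their properties.
\emph{Social Choice and Welfare}, 48(2):327--356, 2017.

\bibitem{Larrauri25}
A.~Larrauri.
Ineffectiveness for search and undecidability of PCSP meta-problems.
In \emph{Proceedings of FOCS}, 2025.

\bibitem{Lederer26}
P.~Lederer.
The impossibility of strategyproof rank aggregation.
arXiv:2602.06582, 2026. Preliminary version, with M.~Eberl, in
\emph{Proceedings of AAMAS}, 2026.

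\bibitem{Minsky67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{NP07}
K.~Nehring and C.~Puppe.
The structure of strategy-proof social choice. Part~I: General characterization
and possibility results on median spaces.
\emph{Journal of Economic Theory}, 135(1):269--305, 2007.

\bibitem{NP10}
K.~Nehring and C.~Puppe.
Abstract Arrowian aggregation.
\emph{Journal of Economic Theory}, 145(2):467--494, 2010.

\bibitem{TL09}
P.~Tang and F.~Lin.
Computer-aided proofs of Arrow's and other impossibility theorems.
\emph{Artificial Intelligence}, 173(11):1041--1053, 2009.

\end{thebibliography}

\end{document}
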